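# Gaussian memories are optimal for the Gaussian quantum information bottleneck

Claude

*Autonomous unpublished manuscript*

## Abstract

The quantum information bottleneck asks for a memory $T$ that holds little information about an input $X$ and much information about a target $Y$. The algorithm of Hayashi and Yang searches over memories of a fixed size, which leaves open how much a larger memory could gain. We give a tight lower bound for Gaussian sources. For every Gaussian source with finitely many modes and a bosonic target, with classical or quantum input, the infimum of the standard bottleneck objective over all quantum memories equals the infimum over Gaussian memories. The proof rests on a central limit theorem for mutual information whose error does not depend on the dimension of the memory. For a thermal mode with circular Gaussian modulation, one memory mode is optimal, and we determine exactly when it beats all classical memories. At low photon number, it keeps almost all of the relevant information at a rate where classical memories of unlimited size keep almost none.

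## 1 Introduction

The information bottleneck [1] compresses an input $X$ into a memory $T$ by minimizing $I(T:X)-\beta I(T:Y)$, where $Y$ is the variable of interest. Its basic solved case is the Gaussian one: when $X$ and $Y$ are jointly Gaussian, a Gaussian memory is optimal [2].

The quantum information bottleneck (QIB) was introduced in [3] and given operational interpretations in [4, 5]. Hayashi and Yang [6] studied classical $X$ and quantum $Y$, and gave an iterative algorithm for a memory of fixed dimension. They also found sources on which a quantum memory beats a classical memory of the same size. In their analytical example, the gap disappears when the classical memory is allowed to grow.

To know how far these results can be improved, one needs a lower bound that holds for memories of every dimension. There is no general reduction to bounded dimension: a binary qubit source can have an optimum that no finite-dimensional memory attains [7, 8], and related optimizations have a strict dimension hierarchy [9]. Gaussian optimality is known for several neighbouring problems, including the entropy photon-number inequality [10] and entanglement of formation [11], but these do not optimize over an arbitrary quantum extension. The conditional entropy power inequality [12] does allow a quantum memory. Its equality cases, however, are limits of special Gaussian sequences rather than a prescribed source.

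We work with the standard objective, which is the case $\alpha=1$ of [6], and make three contributions.

First, we prove that Gaussian memories achieve the QIB infimum for every finite-mode Gaussian source with a bosonic target. Arbitrary thermal noise, squeezing and correlations between modes are allowed, and $X$ may be classical or quantum. We follow the rotation method of Geng and Nair [13] and the central limit method of Wolf, Giedke and Cirac [14]. The new ingredient is a central limit theorem that is uniform over all finite-dimensional memories. It lets us use the rotation method without an optimizer.

Second, we solve the problem for a mode with $B$ thermal photons and $N$ signal photons under circular Gaussian modulation. A quantum memory is useful exactly when $\beta>1+B/N$. One displaced thermal mode is then optimal. If $B>0$, this mode is mixed but colder than the target.

Third, we compare this solution with classical memories of unlimited size. The quantum advantage is strict for every $\beta>1+B/N$. For a suitable $\beta$, its ratio to the universal upper bound $(\beta-1)I(X:Y)$ tends to one as $B+N\to0$. Finite sources approach the same ratio.

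Section 2 states the main theorem and derives it from the central limit theorem, which is proved in Section 3. Section 4 solves the thermal source. Section 5 treats classical memories, and Section 6 evaluates the quantum advantage. Section 7 lists what remains open.

## 2 The QIB problem for Gaussian sources

### 2.1 Problem definition

Logarithms are natural, and $g(x):=(x+1)\ln(x+1)-x\ln x$.

A *system* consists of finitely many real classical variables and a quantum part with a separable Hilbert space. Either part may be absent. Operators are functions of the classical variables, and $\operatorname{Tr}$ includes the average over them.

Suppose that the quantum part consists of finitely many bosonic modes. A *quadrature* $R(\xi)=\sum_j\xi_jR_j$ is a real linear combination of the positions, momenta and classical variables, and $W(\xi):=e^{iR(\xi)}$. A state is *Gaussian* if $\langle W(\xi)\rangle=e^{-\langle R(\xi)^2\rangle/2}$. We take all means to be zero, which loses no generality. Write $[R_j,R_k]=i\Omega_{jk}$. A Gaussian state with second moments $(\langle R_jR_k\rangle)=V+i\Omega/2$ exists if and only if this matrix is positive semidefinite.

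A *Gaussian source* consists of two objects.

- A system $A$ in a Gaussian state $\omega_A$. It is either a nondegenerate classical vector or a finite set of modes.
- A Gaussian channel $\Lambda$ from $A$ to a finite set of modes $Y$. This means $\Lambda^\dagger(W(\eta))=W(L\eta)e^{-Q(\eta)}$, with $L$ linear and $Q$ a quadratic form.

A *memory* is a system $T$ with a joint state $\omega_{AT}$ that extends $\omega_A$. It is *Gaussian* if $\omega_{AT}$ is Gaussian. For $\beta>0$ we set

$$f(T):=I(T:A)-\beta I(T:Y),\qquad \mathcal I_\beta:=\inf_T f(T),\tag{1}$$

where $I(T:Y)$ is evaluated after applying $\Lambda$ to $A$. The infimum is finite because $I(T:Y)\le 2H(Y)<\infty$.

This definition covers both versions of QIB.

- For classical $X$, take $A=X$ and let $\Lambda$ prepare $\rho_{Y|x}$. Memories are the c-q channels $x\mapsto\sigma_{T|x}$, and $f$ is the objective of [6] with $\alpha=1$. In this case $\mathcal I^c_\beta$ denotes the infimum over classical memories.
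- For a Gaussian state on quantum $X$ and $Y$, take a Gaussian purification on $XYE$. Let $A=YE$ and $\Lambda=\operatorname{Tr}_E$. Memories are the outputs of channels acting on $X$, and $I(T:A)$ is the cost used in [5].

We use the chain rule and data processing freely. We also use the following standard approximation property [15].

**(F)** Mutual information is the supremum of the values obtained by applying, to one argument, a channel with finite-dimensional output. For a classical argument, finite partitions suffice.

By (F), finite-dimensional memories approach $\mathcal I_\beta$, and finite classical memories approach $\mathcal I_\beta^c$.

**Theorem 1.** *For every Gaussian source and every $\beta>0$, $\mathcal I_\beta$ equals the infimum of $f$ over Gaussian memories. If $A$ is classical, then $\mathcal I_\beta^c$ equals the infimum of $f$ over classical Gaussian memories.*

Each Gaussian memory has finitely many modes and classical variables. The theorem does not bound their number or assert that the infimum is attained.

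### 2.2 The Gaussian counterpart of a memory

Let $T$ be a finite-dimensional memory. After restricting to the support, its marginal is $\sigma=\sum_ip_i|i\rangle\langle i|$ with all $p_i>0$. Let $\mathfrak h$ be the real space of Hermitian matrices $C$ with $\operatorname{Tr}\sigma C=0$. Let $C_0$ be the part of $C$ formed by the entries $C_{ij}$ with $p_i=p_j$.

We define a system $T_G$ with a Gaussian state $\sigma_G$. It is the usual system of fluctuations of $T$ [16, 17].

- For each pair with $p_i>p_j$, it has a mode $a_{ij}$ in the thermal state proportional to $(p_j/p_i)^{a_{ij}^\dagger a_{ij}}$.
- It has centered classical Gaussian variables $Z(C_0)$, linear in $C_0$, with covariance $\operatorname{Tr}\sigma C_0C_0'$.

These components are independent. The quadratures of $T_G$ are exactly the operators

$$F(C):=Z(C_0)+\sum_{p_i>p_j}\sqrt{p_i-p_j}\,\big(C_{ij}a_{ij}+C_{ji}a_{ij}^\dagger\big),\qquad C\in\mathfrak h .$$

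**Lemma 2.** *For $C,C'\in\mathfrak h$ and $0\le\operatorname{Re}z\le1$,*

$$\operatorname{Tr}\big[F(C)\sigma_G^zF(C')\sigma_G^{1-z}\big]=\operatorname{Tr}\big[C\sigma^zC'\sigma^{1-z}\big].\tag{2}$$

*Moreover, there is a Gaussian state on $AT_G$ with marginals $\omega_A$ and $\sigma_G$ such that*

$$\langle R(\xi)\otimes F(C)\rangle=\operatorname{Tr}\big[\omega_{AT}\,(R(\xi)\otimes C)\big].\tag{3}$$

*Proof.* The thermal state $\gamma=(1-x)x^{a^\dagger a}$ satisfies

$$\operatorname{Tr}[a\gamma^za^\dagger\gamma^{1-z}]=\frac{x^z}{1-x},\qquad \operatorname{Tr}[a^\dagger\gamma^za\gamma^{1-z}]=\frac{x^{1-z}}{1-x}.$$

Hence the mode $a_{ij}$ contributes $C_{ij}C'_{ji}p_j^zp_i^{1-z}+C_{ji}C'_{ij}p_i^zp_j^{1-z}$ to the left side of (2). The classical variables contribute the terms with $p_i=p_j$. This proves (2).

By (2) at $z=0$ and by (3), the required matrix of second moments of $(R(\xi),F(C))$ equals that of $(R(\xi),C)$ in $\omega_{AT}$. It is therefore positive semidefinite. ∎

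We call this memory $T_G$ the *Gaussian counterpart* of $T$. If $T$ is classical, (3) vanishes for off-diagonal $C$. The modes are then independent of everything else and can be discarded, so $T_G$ is classical.

### 2.3 Optimality of Gaussian memories

Take $n$ independent copies of $AT$. For $c\in\{\pm n^{-1/2}\}^n$, let $A_c$ be the subsystem of $A^n$ with Weyl operators $\bigotimes_iW(c_i\xi)$. Its state is again $\omega_A$, so $T^n$ is a memory for $A_c$.

**Theorem 3.** *Let $\mathcal E$ be a channel from $A$ to a finite-dimensional system. There is a sequence $\delta_n\to0$, depending only on $\omega_A$ and $\mathcal E$, such that*

$$\big|I(T^n:\mathcal E(A_c))-I(T_G:\mathcal E(A))\big|\le\delta_n\tag{4}$$

*for every finite-dimensional memory $T$ and every $c\in\{\pm n^{-1/2}\}^n$.*

The proof is in Section 3. We first deduce the main theorem.

*Proof of Theorem 1.* Fix $\epsilon>0$.

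*Step 1: truncating the target.* Let $|1\rangle,|2\rangle,\dots$ be an eigenbasis of the state of $Y$. Consider the isometry $Y\to Y'Y''$ that sends $|k\rangle$ to $|k\rangle|0\rangle$ for $k\le m$, and to $|0\rangle|k\rangle$ for $k>m$. Since $H(Y)<\infty$, we have $H(Y'')\to0$ as $m\to\infty$. Let $\mathcal K$ be the resulting channel $Y\to Y'$. For large $m$, every memory satisfies

$$I(T:Y)-I(T:\mathcal K(Y))=I(T:Y''|Y')\le2H(Y'')\le\epsilon.\tag{5}$$

Choose a power of two $n$ such that $\delta_n\le\epsilon$ for the channel $\mathcal K\circ\Lambda$. After that, choose a finite-dimensional $T$ with $f(T)\le\mathcal I_\beta+\epsilon/n$.

*Step 2: rotating the copies.* Mix the $n$ copies of $A$ by a normalized Hadamard matrix. This gives independent systems $\tilde A_1,\dots,\tilde A_n$, each of the form $A_c$. The channel $\Lambda^{\otimes n}$ commutes with the mixing, because $\sum_iQ(\eta_i)$ is invariant under orthogonal mixing of the $\eta_i$.

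Put $\tilde Y_j:=\Lambda(\tilde A_j)$ and $M_j:=T^n\tilde A_1\cdots\tilde A_{j-1}$. Independence, the chain rule and data processing give

$$nI(T:A)=\sum_jI(M_j:\tilde A_j),\tag{6}$$

$$nI(T:Y)=\sum_jI(T^n\tilde Y_1\cdots\tilde Y_{j-1}:\tilde Y_j)\le\sum_jI(M_j:\tilde Y_j).$$

Each $M_j$ is a memory for $\tilde A_j$. Thus $\sum_jf(M_j)\le n\mathcal I_\beta+\epsilon$, while each term is at least $\mathcal I_\beta$. It follows that

$$f(M_1)\le\mathcal I_\beta+\epsilon.\tag{7}$$

*Step 3: the cost of $T_G$.* Apply (6) to $n'$ copies of the pair $(\tilde A_1,M_1)$, where $n'$ is a power of two. Each of the $n'$ mixed systems has the form $A_c$ for $nn'$ copies of the original pair. For any $\mathcal E$ as in Theorem 3, data processing and (4) therefore give

$$I(M_1:\tilde A_1)\ge I(T_G:\mathcal E(A))-\delta_{nn'} .$$

Let $n'\to\infty$, and then take the supremum over $\mathcal E$ using (F). We obtain

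$$I(T_G:A)\le I(M_1:\tilde A_1).\tag{8}$$

*Step 4: the relevant information in $T_G$.* By (4) and (5),

$$I(T_G:Y)\ge I(T_G:\mathcal K(Y))\ge I(M_1:\mathcal K(\tilde Y_1))-\epsilon\ge I(M_1:\tilde Y_1)-2\epsilon .$$

Together with (7) and (8), this yields $f(T_G)\le\mathcal I_\beta+(1+2\beta)\epsilon$.

If $A$ and $T$ are classical, so are $T_G$ and all the $M_j$. The same proof then applies to $\mathcal I^c_\beta$. ∎

*Remark 1.* The rotation in Step 2 is the device of [13], and Step 3 follows [14]. Step 2 multiplies the optimality gap of $T$ by $n$. We must therefore fix $n$ before choosing $T$, whose dimension is uncontrolled. Quantum local asymptotic normality [17] concerns a fixed finite-dimensional model and does not provide this uniformity.

## 3 A central limit theorem independent of the size of $T$

We introduce correlation functions that multiply under tensor products and obey dimension-free bounds. We then show that they determine mutual information continuously.

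### 3.1 Correlation functions

Consider a memory with faithful marginal $\sigma$. For a bounded operator $a$ on $A$, define $\Theta(a)$ by

$$\operatorname{Tr}_A[(a\otimes1)\,\omega_{AT}]=\sigma^{1/2}\Theta(a)\sigma^{1/2}.\tag{9}$$

If $0\le a\le1$, the left side lies between $0$ and $\sigma$. Hence $\Theta$ is a well-defined positive unital map, and $\operatorname{Tr}\sigma\Theta(a)=\operatorname{Tr}\omega_Aa$. For finite-dimensional $T$, (9) also defines $\Theta$ on polynomially bounded functions of a quadrature.

Fix an integer $q\ge2$. For $t\in\mathbb R^q$ with $\sum_jt_j=0$, put $z_j:=1/q+it_j$ and

$$\Gamma(a_1,\dots,a_q;t):=\operatorname{Tr}\big[\Theta(a_1)\sigma^{z_1}\cdots\Theta(a_q)\sigma^{z_q}\big].$$

Define the seminorm $\|a\|_{(q)}:=\|\sigma^{1/(2q)}\Theta(a)\sigma^{1/(2q)}\|_q$, where the right side is a Schatten norm.

**Lemma 4.** *We have $|\Gamma(a_1,\dots,a_q;t)|\le\prod_j\|a_j\|_{(q)}$. For self-adjoint $a$,*

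$$\|a\|_{(q)}\le2\int_0^\infty\Pr(|a|>r)^{1/q}\,dr,\tag{10}$$

*where the probability is taken in $\omega_A$.*

*Proof.* The first claim is Hölder's inequality, since $\sigma^{it_j}$ is unitary.

The Araki–Lieb–Thirring inequality [18] states that $\operatorname{Tr}(PQP)^q\le\operatorname{Tr}P^qQ^qP^q$ for positive $P,Q$. For a projection $\Pi$ on $A$, it gives

$$\|\Pi\|_{(q)}^q\le\operatorname{Tr}\sigma\Theta(\Pi)^q\le\operatorname{Tr}\sigma\Theta(\Pi)=\operatorname{Tr}\omega_A\Pi .$$

Now write $a=\int_0^\infty(1_{a>r}-1_{a<-r})\,dr$ and use the triangle inequality. ∎

The right side of (10) does not involve the memory, which is the source of the uniformity.

Let $\Gamma_n$ be the correlation function of the memory $T^n$ for $A_c$, and let $\Gamma_G$ be that of $T_G$.

**Lemma 5.** *For fixed bounded $a_1,\dots,a_q$, the difference $\Gamma_n(a_1,\dots,a_q;t)-\Gamma_G(a_1,\dots,a_q;t)$ tends to zero as $n\to\infty$. The convergence is uniform in $t$, in $c$, and in the finite-dimensional memory $T$.*

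*Proof.* First let $a_j=W(\xi_j)$. Put $C_j:=\Theta(R(\xi_j))\in\mathfrak h$ and $z_{jl}:=z_j+\dots+z_{l-1}$, and define

$$\chi:=-\frac12\sum_j\langle R(\xi_j)^2\rangle-\sum_{j<l}\operatorname{Tr}\big[C_j\sigma^{z_{jl}}C_l\sigma^{1-z_{jl}}\big].$$

For $|\varepsilon|\le1$, expand $e^{i\varepsilon R}$ to second order. The real and imaginary parts of the remainder are functions of $R$ bounded by $|\varepsilon R|^3/6$. Quadratures have Gaussian tails in $\omega_A$, so Lemma 4 bounds every term of the expansion independently of $T$ and $t$. The first-order terms vanish because $\langle R(\xi_j)\rangle=0$. Hence

$$\Gamma(W(\varepsilon\xi_1),\dots,W(\varepsilon\xi_q);t)=1+\varepsilon^2\chi+O(|\varepsilon|^3),\qquad \chi=O(1),$$

with constants depending only on $\omega_A$, $q$ and the $\xi_j$. The correlation function factorizes over the copies, so

$$\Gamma_n=\prod_{i=1}^n\Gamma(W(c_i\xi_1),\dots,W(c_i\xi_q);t)=e^{\chi}+O(n^{-1/2}).\tag{11}$$

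Next we compute $\Gamma_G$. Let $F_j$ be quadratures of $T_G$, and let the exponents $z_j$ have positive real parts and sum to one. Wick's formula for thermal states reads

$$\operatorname{Tr}\prod_j\big[e^{iF_j}\sigma_G^{z_j}\big]=\exp\Big(-\frac12\sum_j\operatorname{Tr}\sigma_GF_j^2-\sum_{j<l}\operatorname{Tr}\big[F_j\sigma_G^{z_{jl}}F_l\sigma_G^{1-z_{jl}}\big]\Big).\tag{12}$$

When all exponents but the last are imaginary, this follows from the Weyl relations. The stated case follows by analytic continuation.

We claim that the map (9) of the memory $T_G$ satisfies

$$\Theta_G(W(\xi_j))=e^{iF(C_j)}\exp\Big(\frac12\operatorname{Tr}\sigma C_j^2-\frac12\langle R(\xi_j)^2\rangle\Big).\tag{13}$$

Multiply the right side by $\sigma_G^{1/2}$ on both sides and take the trace against $e^{iF(C)}$. By (12) and (2), the result is

$$\exp\Big(-\frac12\operatorname{Tr}\sigma C^2-\frac12\langle R(\xi_j)^2\rangle-\operatorname{Tr}\big[C\sigma^{1/2}C_j\sigma^{1/2}\big]\Big).$$

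By (9) and (3), this equals $\langle W(\xi_j)\otimes e^{iF(C)}\rangle$. Characteristic functions determine trace-class operators, so (13) holds.

Equations (13), (12) and (2) give $\Gamma_G=e^\chi$. With (11), this proves the lemma for Weyl operators, and hence for their finite linear combinations.

For the general case, multilinearity lets us assume that each $a_j$ is self-adjoint. The span of the Weyl operators is a strongly dense $*$-algebra of the bounded operators on $A$, or of the bounded functions if $A$ is classical. By Kaplansky's density theorem [19], it contains self-adjoint $a_j'$ with $\|a_j'\|\le\|a_j\|$ and with $\operatorname{Tr}\omega_A(a_j-a_j')^2$ arbitrarily small.

By (10) and Chebyshev's inequality, $\|a_j-a_j'\|_{(q)}$ is then small for all memories at once. Lemma 4 shows that replacing $a_j$ by $a_j'$ changes $\Gamma_n$ and $\Gamma_G$ by a uniformly small amount. ∎

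### 3.2 From correlation functions to mutual information

For positive operators we use $D(\rho\|\pi):=\operatorname{Tr}[\rho\ln\rho-\rho\ln\pi-\rho+\pi]$.

**Lemma 6.** *Fix $0<\theta<1\le v$ and $\eta>0$. There are finitely many integrable functions $w_q$ on the hyperplanes $\{t\in\mathbb R^q:\sum_jt_j=0\}$, $q\ge2$, with the following property. For every faithful state $\pi$ and every self-adjoint $\Delta$ with $-\theta\le\Delta\le v$,*

$$\Big|D\big(\pi+\pi^{1/2}\Delta\pi^{1/2}\,\big\|\,\pi\big)-\sum_q\int w_q(t)\operatorname{Tr}\big[\Delta\pi^{z_1}\cdots\Delta\pi^{z_q}\big]dt\Big|\le\eta.\tag{14}$$

*Proof.* We start in finite dimension and allow $\operatorname{Tr}\pi\le1$. Put

$$\rho:=\pi+\pi^{1/2}\Delta\pi^{1/2},\qquad P_\mu:=\pi(\pi+\mu)^{-1},\qquad \Delta_\mu:=P_\mu^{1/2}\Delta P_\mu^{1/2}.$$

The function $\mu\mapsto D(\rho+\mu\|\pi+\mu)$ vanishes at infinity. Its derivative is $-\operatorname{Tr}[\Delta_\mu-\ln(1+\Delta_\mu)]$. Therefore

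$$D(\rho\|\pi)=\int_0^\infty\operatorname{Tr}\big[\Delta_\mu-\ln(1+\Delta_\mu)\big]\,d\mu .\tag{15}$$

The spectrum of $\Delta_\mu$ lies in $[-\theta,v]$. By the Weierstrass theorem, there is a polynomial with

$$\Big|x-\ln(1+x)-\sum_{q\ge2}\gamma_qx^q\Big|\le\frac{\eta x^2}{v^2}\qquad\text{on }[-\theta,v].$$

We also have

$$\int_0^\infty\operatorname{Tr}\Delta_\mu^2\,d\mu\le v^2\int_0^\infty\operatorname{Tr}P_\mu^2\,d\mu=v^2\operatorname{Tr}\pi\le v^2 .$$

Hence (15) is within $\eta$ of $\sum_q\gamma_q\int_0^\infty\operatorname{Tr}(\Delta P_\mu)^q\,d\mu$.

The function $h(y):=e^{(1-1/q)y}/(1+e^y)$ is a Schwartz function. Write $h(y)=\int\hat h(t)e^{ity}dt$. Since $\lambda/(\lambda+\mu)=(\lambda/\mu)^{1/q}h(\ln\lambda-\ln\mu)$, Fourier inversion gives

$$\int_0^\infty\prod_{j=1}^q\frac{\lambda_j}{\lambda_j+\mu}\,d\mu=2\pi\int_{\sum_jt_j=0}\ \prod_{j=1}^q\hat h(t_j)\lambda_j^{z_j}\;dt_1\cdots dt_{q-1},$$

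where $2\pi$ is the numerical constant. Expanding the trace in an eigenbasis of the state $\pi$ proves (14), with $w_q(t)=2\pi\gamma_q\prod_j\hat h(t_j)$.

In infinite dimension, compress $\pi$ and $\Delta$ by finite-rank spectral projections of $\pi$ that increase to the identity. The relative entropies converge [20]. The traces converge uniformly in $t$ by Hölder's inequality. If there is a classical part, apply the result at each of its values and average. ∎

*Proof of Theorem 3.* Let $K$ be the output of $\mathcal E$, restricted to the support of its state $\rho_K=\sum_kr_k|k\rangle\langle k|$. Consider any memory with faithful marginal $\sigma$, and put $\pi:=\sigma\otimes\rho_K$.

Let $I_\theta$ be the mutual information of $\theta\rho_{TK}+(1-\theta)\pi$. This state arises by replacing $K$ with a fresh copy with probability $1-\theta$. Revealing whether the replacement happened raises the mutual information to $\theta I(T:K)$. The increase is at most the binary entropy $h_2(\theta)$. Thus

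$$0\le I(T:K)-I_\theta\le2(1-\theta)\ln\dim K+h_2(\theta).\tag{16}$$

By (9), $I_\theta=D(\pi+\pi^{1/2}\Delta\pi^{1/2}\|\pi)$, where

$$\Delta=\sum_{k,l}\Theta(a_{kl})\otimes|k\rangle\langle l|,\qquad a_{kl}:=\theta\Big(\frac{\mathcal E^\dagger(|l\rangle\langle k|)}{\sqrt{r_kr_l}}-\delta_{kl}\Big).$$

Positivity of $\rho_{TK}$ gives $\Delta\ge-\theta$. The norm of $\Delta$ is bounded in terms of the $a_{kl}$, which do not depend on the memory. Finally, with $k_{q+1}=k_1$,

$$\operatorname{Tr}\big[\Delta\pi^{z_1}\cdots\Delta\pi^{z_q}\big]=\sum_{k_1,\dots,k_q}\Big(\prod_jr_{k_{j+1}}^{z_j}\Big)\,\Gamma(a_{k_1k_2},\dots,a_{k_qk_1};t).$$

Apply Lemma 6 to $T^n$ and to $T_G$ with the same functions $w_q$. By Lemma 5, their values of $I_\theta$ differ by at most $2\eta+o(1)$, uniformly in $T$ and $c$. Since $\eta$ is arbitrary and (16) tends to zero as $\theta\to1$, the theorem follows. ∎

*Remark 2.* The moments $\int\operatorname{Tr}\Delta_\mu^q\,d\mu$ also appear in [9, Lemma 3], in connection with Frenkel's integral formula [21]. Here we rewrite them through complex powers of $\pi$, because these powers factorize over copies.

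## 4 The thermal source

### 4.1 Reduction to a scalar problem

Let $X$ be a circular complex Gaussian variable with $\mathbb E|X|^2=1$. Write $\rho_{N,B}(x)$ for the thermal state with mean photon number $B$, displaced by $\sqrt N\,x$. The *thermal source* is

$$\rho_{Y|x}=\rho_{N,B}(x),\qquad N>0,\quad B\ge0 .$$

For $\tau\in(0,1)$, $c\in[0,1]$ and a finite positive measure $\nu$ on $[0,1]$, define

$$y(\tau):=\frac N{B+\tau},\qquad \ell_c(\tau):=c(1-\tau)+(1-c)\tau,\qquad s(\tau):=\int\frac{d\nu(c)}{\ell_c(\tau)},$$

$$\mathcal J(\nu):=\int_0^1\big[(1-\beta)\ln(1+s)+\beta\ln(1+s+y)-\beta\ln(1+y)\big]\,d\tau .\tag{17}$$

An atom at $c<1/2$ gives $s=M/(b+\tau)$ for some $M>0$, with $b=c/(1-2c)$. An atom at $c=1/2$ gives a constant $s$.

**Lemma 7.** *For the thermal source, $\mathcal I_\beta\ge\inf_\nu\mathcal J(\nu)$. The memory $\sigma_{T|x}=\rho_{M,b}(x)$ has objective value (17) with $s=M/(b+\tau)$. The value $\mathcal I_\beta^c$ is the infimum of (17) over constants $s\ge0$.*

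*Proof.* We have $g(x)=1+\int_0^1\ln(x+\tau)\,d\tau$. By Williamson's normal form, a Gaussian state of $m$ modes with covariance $V$ therefore has entropy

$$m+\frac12\int_{-1/2}^{1/2}\ln\det(V+iu\Omega)\,du .$$

See [22] for related integral representations. By a Schur complement, the formula extends to systems with classical variables, up to a constant that cancels below.

Identify $x$ with a standard Gaussian vector in $\mathbb R^2$. Consider a Gaussian memory with conditional mean $Gx$ and conditional covariance $V>0$. Its unconditional covariance is $V+GG^{\mathsf T}$, so

$$I(T:X)=\frac12\int_{-1/2}^{1/2}\ln\det(1+S(u))\,du,\qquad S(u):=G^{\mathsf T}(V+iu\Omega)^{-1}G.\tag{18}$$

The same formula applies to $Y$, with $S_Y(u)=N(B+\frac12+iu\Omega_Y)^{-1}$. It applies to $TY$ with $S+S_Y$. Since $T$ and $Y$ are independent given $X$,

$$I(T:Y)=I(T:X)+I(Y:X)-I(TY:X).\tag{19}$$

Next we impose a symmetry. In the proof of Theorem 1, replace the finite-dimensional memory by

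$$x\mapsto\frac14\sum_{j=0}^3\sigma_{T|i^jx}\otimes|j\rangle\langle j| .$$

The source is phase covariant, so $f$ is unchanged. The new memory satisfies $\sigma_{T|ix}=U\sigma_{T|x}U^\dagger$ for a unitary $U$. It thus suffices to consider the Gaussian counterparts of such memories.

These counterparts have $V>0$. Indeed, a null vector of $V$ is also a null vector of $\Omega$. It would give a classical variable equal to a nonzero linear function of $x$, contradicting the finiteness of (8).

The map $C\mapsto U^\dagger CU$ preserves the second moments of $T_G$ and rotates its correlations with $x$ by a right angle. Hence $S(u)$ commutes with that rotation, and is diagonal in the eigenbasis $e,\bar e$ of $i\Omega_Y$.

Put $\tau=u+1/2$, and take $e$ with eigenvalue $+1$. Then $e^\dagger S_Y(u)e=y(\tau)$. The eigenvalues of $V^{-1/2}i\Omega V^{-1/2}$ lie in $[-2,2]$. Writing them as $2(1-2c)$, and using $1+2u(1-2c)=2\ell_c(\tau)$, we see that $e^\dagger S(u)e=s(\tau)$ for a finitely supported $\nu$. The entries along $\bar e$ are $y(1-\tau)$ and $s(1-\tau)$.

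Equations (18) and (19) now give $f(T_G)=\mathcal J(\nu)$, which proves the first claim. The second is the same computation with $(M,b)$ in place of $(N,B)$. For a classical memory, $\Omega=0$ and $s$ is constant. Every constant is realized by adding Gaussian noise to a multiple of $X$. ∎

### 4.2 Choice of $\beta$ and the optimal memory

**Theorem 8.** *For the thermal source, put $\beta_q:=1+B/N$.*

1. *If $\beta\le\beta_q$, then $\mathcal I_\beta=0$.*
2. *If $\beta>\beta_q$, then $\mathcal I_\beta<0$, and the infimum is attained by $\sigma_{T|x}=\rho_{M,b}(x)$ for some $M>0$. Here $0<b<B$ if $B>0$, and $b=0$ if $B=0$.*

*In both cases,*

$$\mathcal I_\beta=\min_{M\ge0,\ 0\le b\le B}\Big\{g(b+M)-g(b)-\beta\big[g(b+M)+g(B+N)-g(\kappa_+)-g(\kappa_-)\big]\Big\},\tag{20}$$

*where $\kappa_\pm$ are the eigenvalues of*

$$\begin{pmatrix}b+M&\sqrt{MN}\\ \sqrt{MN}&B+N\end{pmatrix}.$$

*Proof.* The integrand of (17) vanishes at $s=0$. Its derivative with respect to $s$ is

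$$\varphi(\tau)=\frac{1+s-(\beta-1)y}{(1+s)(1+s+y)} .$$

If $\beta\le\beta_q$, then $(\beta-1)y<1$. Hence $\varphi>0$ for all $s\ge0$, and $\mathcal J\ge0$. The trivial memory attains zero, which proves part 1.

Now let $\beta>\beta_q$, so that $|\varphi|\le\beta/(1+s)$. Define

$$\Psi(c):=\int_0^1\frac{\varphi(\tau)}{\ell_c(\tau)}\,d\tau .$$

For $0<c<1$, this is the derivative of $\mathcal J$ when an atom is added at $c$.

*Step 1: a nonzero minimizer exists.* Let $|\nu|$ be the total mass. Then

$$|\nu|\le s(\tau)\le\frac{|\nu|}{\min(\tau,1-\tau)} .$$

The lower bound gives $\mathcal J(\nu)\ge\ln(1+|\nu|)-\beta I(X:Y)$. The upper bound and dominated convergence show that $\mathcal J$ is weakly continuous on sets of bounded mass. Hence a minimizer exists.

At $\nu=0$, the function $\varphi$ is bounded and has a negative limit as $\tau\to0$. Thus $\Psi(c)\to-\infty$ as $c\to0$, and the minimum is negative.

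From now on, let $\nu$ be any minimizer. Adding an atom, or rescaling $\nu$ on a Borel set, shows that

$$\Psi\ge0\ \text{ on }(0,1),\qquad \Psi=0\quad\nu\text{-almost everywhere}.\tag{21}$$

The integral defining $\Psi$ converges absolutely $\nu$-almost everywhere, because $|\varphi|s\le\beta$.

*Step 2: the signs of $\varphi$.* The sign of $\varphi$ is that of

$$(B+\tau)(1+s(\tau))-(\beta-1)N .\tag{22}$$

In the variable $w=1/(B+\tau)$, each function $(B+\tau)/\ell_c(\tau)$ is the reciprocal of a positive affine function, and is therefore convex. The term $B+\tau=1/w$ is strictly convex. So (22) is strictly convex in $w$. It follows that $\varphi$ has at most two zeros and that $\{\varphi<0\}$ is an interval.

*Step 3: $\nu$ is a single atom.* Otherwise, (21) gives $c_1<c_2$ with $\Psi(c_1)=\Psi(c_2)=0$. Put $dm:=\varphi\,d\tau/\ell_{c_1}$ and $r:=\ell_{c_1}/\ell_{c_2}$. The function $r$ is strictly monotone, and

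$$\int dm=\int r\,dm=0 .$$

If $\varphi$ changed sign at most once, some affine function of $r$ would have the same sign as $\varphi$ almost everywhere. Its integral against $m$ would be positive, which is impossible. Hence $\varphi$ is negative on an interval $(\tau_1,\tau_2)$ with $0<\tau_1<\tau_2<1$, and positive on both sides of it.

For $c=(c_1+c_2)/2$, we have $\Psi(c)=\int\frac{2r}{1+r}\,dm$. Subtract from $2r/(1+r)$ the affine function of $r$ that agrees with it at $\tau_1$ and $\tau_2$. This leaves the integral unchanged. By strict concavity, the difference has the sign opposite to $\varphi$. Thus $\Psi(c)<0$, contradicting (21).

*Step 4: the position of the atom.* Let the atom be at $c$. For $c'<c$, the ratio $\ell_{c'}/\ell_c$ is strictly increasing in $\tau$. Put $c_Y:=B/(1+2B)$, so that $\ell_{c_Y}$ is proportional to $B+\tau$.

Suppose that $c\ge c_Y$ and $c>0$. Then (22) is strictly increasing. Since $\Psi(c)=0$, the function $\varphi$ changes sign once, from negative to positive. For $0<c'<c$, the weight $\ell_c/\ell_{c'}$ is strictly decreasing, so

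$$\Psi(c')=\int_0^1\frac{\varphi}{\ell_c}\cdot\frac{\ell_c}{\ell_{c'}}\,d\tau<0 .$$

This contradicts (21). Therefore $s=M/(b+\tau)$ with $b<B$ or $b=0$.

Suppose finally that $B>0$ and $b=0$. Then $\varphi/\tau$ is bounded, tends to $1/M$ as $\tau\to0$, and has integral $\Psi(0)=0$. For small $b'>0$,

$$\int_0^1\frac{\varphi}{b'+\tau}\,d\tau=-b'\int_0^1\frac{\varphi/\tau}{b'+\tau}\,d\tau<0,$$

because the last integral tends to $+\infty$. This again contradicts (21).

By Lemma 7, the memory $\rho_{M,b}$ attains the lower bound $\min\mathcal J$, which proves part 2. Formula (20) follows from (17) and the factorization

$$1+s+y=\frac{(\tau+\kappa_+)(\tau+\kappa_-)}{(\tau+b)(\tau+B)} .$$

∎

## 5 Classical system $T$

For classical memories, Lemma 7 leaves one parameter to optimize.

**Corollary 9.** *For the thermal source,*

$$\mathcal I_\beta^c=\min_{0<v\le1}\big\{-\ln v-\beta\,[\,g(B+N)-g(B+Nv)\,]\big\}.$$

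*This value is zero exactly when $\beta\le\beta_c$, where*

$$\beta_c:=\frac1{N\lambda},\qquad \lambda:=\ln\Big(1+\frac1{B+N}\Big).\tag{23}$$

*Proof.* Substitute $v=1/(1+s)$ in (17). The derivative of the resulting expression with respect to $\ln v$ is

$$-1+\beta\int_0^1\frac{Nv}{B+Nv+\tau}\,d\tau .$$

It increases with $v$, from $-1$ to $-1+\beta N\lambda$. Hence the minimum is attained, and it lies at $v=1$ exactly when $\beta N\lambda\le1$. ∎

Since $\lambda<1/(B+N)$, we always have $\beta_c>\beta_q$.

*Remark 3.* Corollary 9 is closely related to the one-mode constrained minimum output entropy theorem of De Palma, Trevisan and Giovannetti [23]. We include it as the benchmark for Theorem 8.

## 6 Quantum advantage for $T$

For any source with classical $X$, data processing gives $I(T:Y)\le\min\{I(T:X),I(X:Y)\}$. For $\beta\ge1$, it follows that

$$-(\beta-1)I(X:Y)\le\mathcal I_\beta\le\mathcal I_\beta^c\le0 .\tag{24}$$

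The advantage $\mathcal I^c_\beta-\mathcal I_\beta$ is thus at most $(\beta-1)I(X:Y)$. The thermal source comes arbitrarily close to this bound in ratio.

**Theorem 10.** *For the thermal source, $\mathcal I_\beta<\mathcal I_\beta^c$ if and only if $\beta>1+B/N$. At $\beta=\beta_c$,*

$$\mathcal I_\beta^c=0,\qquad \mathcal I_\beta\le-(1-\varepsilon_\lambda)\,\beta I(X:Y),\qquad \varepsilon_\lambda:=g(1/\lambda)+\frac{\ln(1+\lambda)}{\lambda}.$$

*Here $\varepsilon_\lambda\to0$ as $B+N\to0$, whatever the ratio $B/N$.*

*Proof.* For $\beta\le\beta_q$, both values are zero. For $\beta>\beta_q$, the classical optimum is attained at $\nu=0$ or at an atom at $1/2$. The proof of Theorem 8 shows that neither minimizes $\mathcal J$, so the inequality is strict.

For the quantitative claim, take the memory $\rho_{M,0}$ with $M=1/\lambda$. Its cost is $I(T:X)=g(1/\lambda)$. By (18) and (19), the relevant information it loses is

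$$I(X:Y)-I(T:Y)=\int_0^1\ln\Big(1+\frac y{1+s}\Big)d\tau\le\int_0^1\frac{N\,d\tau}{\tau+M}=N\ln(1+\lambda).$$

At $\beta=\beta_c$ this gives $f(T)\le\varepsilon_\lambda-\beta I(X:Y)$. Concavity of $g$ gives $I(X:Y)=g(B+N)-g(B)\ge N\lambda$, so $\beta I(X:Y)\ge1$. The bound follows. ∎

The proof has a direct reading in terms of retained information. At cost $g(1/\lambda)$, one quantum mode keeps at least the fraction $1-\lambda^{-1}\ln(1+\lambda)$ of $I(X:Y)$. Every classical memory satisfies $I(T:Y)\le I(T:X)/\beta_c$, so at the same cost it keeps at most the fraction $g(1/\lambda)$. As $B+N\to0$, these fractions tend to one and zero.

The separation survives discretization, and so holds in the finite setting of [6].

**Corollary 11.** *For every $0<\epsilon<1$, there are a source with finite classical $X$ and finite-dimensional quantum $Y$, and a value $\beta>1$, such that $\mathcal I^c_\beta=0$ and*

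$$\mathcal I_\beta\le-(1-\epsilon)(\beta-1)I(X:Y)<0 .$$

*Proof.* Take a thermal source with $\varepsilon_\lambda<\epsilon$, and let $\beta=\beta_c$. By Theorem 10, (F) and (5), there are a finite-dimensional memory $T$ and a finite-dimensional truncation $Y'=\mathcal K(Y)$ with

$$I(T:X)-\beta I(T:Y')<-(1-\epsilon)\beta I(X:Y).\tag{25}$$

Let $X'$ be the cell containing $X$ in a finite partition. Average the states of $T$ and of $Y'$ separately over each cell. The cost does not increase. Along refining partitions that generate the Borel sets, martingale convergence shows that the joint state of $TY'$ converges to the original one. Hence (25), with the same right side, persists for a fine partition. Since $0<I(X':Y')\le I(X:Y)$, this gives the claimed bound for the source $(X',Y')$.

Any classical memory for $X'$ is a memory for $X$ with the same cost, and it satisfies $I(T:Y')\le I(T:Y)$. The classical optimum therefore remains zero. ∎

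## 7 Discussion and conclusion

For finite-mode Gaussian sources with a bosonic target, no quantum memory of any dimension improves on the infimum over Gaussian memories. For the thermal source, formula (20) gives the optimum, and one mode attains it. It is thus an exact benchmark for iterative methods such as that of [6]. Corollary 11 shows that, with a quantum target, the bound (24) on the quantum advantage cannot be improved by any constant factor, even against classical memories of unlimited size.

Three questions remain. First, we do not know how many memory modes a general Gaussian source needs. Theorem 8 suggests that the number of target modes may suffice when $X$ is classical. Second, the generalized objective of [6] with $\alpha\ne1$ contains the term $H(T)$. Our method does not control it, since passing to $T^n$ multiplies this entropy by $n$. Third, our separation uses a quantum target. We have not decided whether a quantum memory can beat every classical memory at $\alpha=1$ when both $X$ and $Y$ are finite and classical.
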